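\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\def \E {\mathrm{E}}
\def \Prob {\mathrm{Pr}}
\def \R {\mathbb{R}}
\def \W {\mathcal{W}}
\def \K {\mathcal{K}}
\def \w {\mathbf{w}}
\def \u {\mathbf{u}}
\def \v {\mathbf{v}}
\def \z {\mathbf{z}}
\def \g {\mathbf{g}}
\def \wh {\widehat{\w}}
\def \wt {\widetilde{\w}}
\def \vol {\mathrm{vol}}

\title{A Volume Argument for Exp-concave Empirical Minimization\\ with a Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Li and Zhang proved a high-probability fast rate for empirical minimization with smooth, Lipschitz, exp-concave losses and any convex regularizer. We give a short, self-contained proof of their theorem. It applies Markov's inequality to two integrals, and restricts each integral to a shrunken copy of its domain. It uses no covering numbers, no vector concentration inequality and no smoothness. The same argument gives the sharper rate $O((d+\log(1/\delta))/n)$, which answers their question of whether the $\log n$ factor can be avoided without boosting.
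\end{abstract}

\section{Introduction}
On bounded domains and bounded data, the square, logistic and squared hinge losses are all exp-concave. This weak form of curvature allows learning from $n$ examples at a rate close to $1/n$, rather than $1/\sqrt n$. In practice such losses are usually combined with a regularizer, which leads to the {\bf stochastic composite problem}
\begin{align}\label{eqn:pop}
\w_*\in\arg\min_{\w\in\W}\Big[P(\w)\triangleq \E_{\z}[f(\w,\z)]+R(\w)\Big],
\end{align}
where $\W\subseteq\R^d$ is compact and convex, each $f(\cdot,\z)$ is exp-concave, and $R$ is convex. Given i.i.d.\ copies $\z_1,\ldots,\z_n$ of $\z$, an {\bf empirical minimizer} is any point
\begin{align}\label{eqn:emp}
\wh\in\arg\min_{\w\in\W}\Big[P_n(\w)\triangleq \frac1n\sum_{i=1}^n f(\w,\z_i)+R(\w)\Big].
\end{align}
Adding $R$ can destroy exp-concavity, so results for $R=0$ do not apply as they stand. The main theorem of Yang, Li and Zhang~\cite{YLZ} says that, for Lipschitz and smooth losses, with probability at least $1-\delta$,
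\begin{align}\label{eqn:ylz}
P(\wh)-P(\w_*)\leq O\left(\frac{d\log n}{n}+\frac{d\log(1/\delta)}{n\sigma}\right).
\end{align}
Here $\sigma$ is the curvature constant defined in~(\ref{eqn:sigma}) below.

\textbf{Contributions.} We give a simpler proof of~(\ref{eqn:ylz}). We split each loss into its tangent at $\w_*$ and a non-negative remainder, and control each part by one integral. The dimension enters through a single fact: shrinking a convex body by a factor $t$ towards one of its points keeps it inside the body and multiplies its volume by $t^d$. The proof quotes no result from the literature. It needs fewer assumptions than~\cite{YLZ}, and yields the stronger bound $O((d+\log(1/\delta))/(n\sigma))$ with an absolute constant.

\section{Comparison with Previous Works}
The proof in~\cite{YLZ}, which builds on~\cite{ZYJ}, shows that empirical gradients converge uniformly over $\W$. It applies a Hilbert-space Bernstein inequality~\cite{SZ} in two different norms, bounds a variance by the co-coercivity of smooth convex functions, and takes a union bound over an $\varepsilon$-net. Seven error terms are then balanced with two free parameters. We use the gradient at the single point $\w_*$, and none of these steps is needed. From~\cite{YLZ} we keep two elementary deterministic facts, which we reprove in Section~\ref{sec:prelim}, and the idea of measuring the gradient noise at $\w_*$ against its own second moment.

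For $R=0$, Koren and Levy~\cite{KL} obtained the rate $O(d/n)$ in expectation for a penalized minimizer, and Gonen and Shalev-Shwartz~\cite{GS} obtained it for generalized linear models. Mehta~\cite{Mehta} proved a high-probability bound from the central condition and one $\varepsilon$-net. In a one-net argument of this kind, the term $d\log n/n$ is multiplied by the inverse curvature. So even after adapting it to a regularizer, one would not recover the dependence on $\sigma$ in~(\ref{eqn:ylz}). Mehta removed the logarithm for a boosted estimator, and conjectured the rate $O((d+\log(1/\delta))/n)$ for the empirical minimizer itself.

Puchkin and Zhivotovskiy~\cite{PZ} proved that rate under an additional assumption: strong convexity and Lipschitz continuity must hold in a common, possibly data-dependent, seminorm. Their proof uses symmetrization, peeling, chaining and Talagrand's inequality. They left open the case of losses that are only Lipschitz and exp-concave. Our result covers that case, and we know of no earlier proof of it.

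Our tools have the following sources. Splitting the loss at $\w_*$ and using only the lower tail of the non-negative remainder is the idea of Carmon, Livni and Yehudayoff~\cite{CLY}, whose work on general convex losses is closest to ours in method. They treat the remainder with a net, at the cost of a logarithm. Integrating an exponential moment before applying Markov's inequality is the PAC-Bayesian method. The weight in Lemma~\ref{lem:linear} is a localized prior, of the kind used by Catoni~\cite{Catoni} and Audibert and Catoni~\cite{AC} to remove logarithms. Shrunken copies of the domain come from Blum and Kalai's analysis of universal portfolios~\cite{BK}, and were applied to exp-concave losses by Hazan, Agarwal and Kale~\cite{HAK}. Reducing a non-negative loss to its level sets is classical~\cite{Vapnik}. What we add is the combination, and in particular the choice in Lemma~\ref{lem:remainder} of a shrinking factor proportional to the level.

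\section{Preliminaries}\label{sec:prelim}
We write $\E$ and $\Prob$ for expectation and probability over $\z$, and $\E_n$ and $\Prob_n$ for their empirical versions on $\z_1,\ldots,\z_n$. Expectation over the sample is denoted by $\E_S$. As in~\cite{YLZ}, the expectation in~(\ref{eqn:pop}) and the minimizers are taken to exist. We fix one minimizer $\w_*$.

\begin{ass}\label{ass:1}
(i) $\W\subseteq\R^d$ is closed and convex, and $\|\w\|_2\leq r$ on $\W$.
(ii) For every $\z$, the function $f(\cdot,\z)$ is differentiable and $G$-Lipschitz on $\W$, and it is $\beta$-exp-concave, that is, $e^{-\beta f(\cdot,\z)}$ is concave on $\W$.
(iii) $R:\W\to\R$ is convex.
\end{ass}

This is the assumption of~\cite{YLZ}, with smoothness weakened to differentiability. As in that paper, $\sigma$ is any constant such that
\begin{align}\label{eqn:sigma}
0<\sigma\leq\frac12\min\left\{\frac{1}{8Gr},\ \beta\right\}.
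\end{align}
Define the gradient at the optimum, its second moment, and the remainder by
\begin{gather*}
\g(\z)=\nabla f(\w_*,\z),\qquad Q(\v)=\E\big[(\g(\z)^{\top}\v)^2\big],\\
b(\w,\z)=f(\w,\z)-f(\w_*,\z)-\g(\z)^{\top}(\w-\w_*).
\end{gather*}

{\bf Remark 1:} We use $r$ only through the bound $2r$ on the diameter of $\W$. Passing to the affine hull of $\W$ does not increase $d$, and the case of a single point is trivial. We may therefore assume that $\W$ has non-empty interior. Then $\vol(\W)>0$, and the Lipschitz condition gives $\|\g(\z)\|_2\leq G$. In particular, $b(\cdot,\z)$ is $2G$-Lipschitz and vanishes at $\w_*$, so $b\leq M\triangleq4Gr$.

\medskip
We need two deterministic facts. The first is due to~\cite{HAK} and is our only use of exp-concavity. The second is first-order optimality, and is our only use of the convexity of $R$.

\begin{lem}\label{lem:curv}
For all $\w\in\W$ and all $\z$, we have $b(\w,\z)\geq\frac{\sigma}{2}\big(\g(\z)^{\top}(\w-\w_*)\big)^2\geq0$.
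\end{lem}
\begin{proof}
Let $x=2\sigma\g(\z)^{\top}(\w-\w_*)$, so that $|x|\leq1/4$. Since $2\sigma\leq\beta$, the function $e^{-2\sigma f(\cdot,\z)}$ is concave, and so lies below its tangent at $\w_*$. This reads $e^{-x-2\sigma b(\w,\z)}\leq1-x$. Hence $2\sigma b(\w,\z)\geq-x-\log(1-x)\geq x^2/4$.
\end{proof}

\begin{lem}\label{lem:opt}
For all $\w\in\W$, we have $s(\w)\triangleq\E[\g(\z)]^{\top}(\w-\w_*)+R(\w)-R(\w_*)\geq0$.
\end{lem}
\begin{proof}
Let $\w_t=\w_*+t(\w-\w_*)$ for $t\in(0,1)$. Since $\w_*$ is optimal and $R$ is convex,
\[
0\leq\frac{P(\w_t)-P(\w_*)}{t}\leq\E\left[\frac{f(\w_t,\z)-f(\w_*,\z)}{t}\right]+R(\w)-R(\w_*).
\]
The quotient in brackets is at most $2Gr$ in absolute value, so we may let $t\to0$ inside the expectation.
\end{proof}

\section{Main Result and Analysis}
\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:1} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\w\in\W$ satisfies
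\begin{align}\label{eqn:main}
P(\w)-P(\w_*)\leq12\big(P_n(\w)-P_n(\w_*)\big)+C\,\frac{d+\log(2/\delta)}{n\sigma},
\end{align}
where $C=1155$. In particular, on this event every empirical minimizer satisfies
\begin{align}\label{eqn:erm}
P(\wh)-P(\w_*)\leq C\,\frac{d+\log(2/\delta)}{n\sigma}.
\end{align}
\end{thm}

{\bf Remark 2:} Theorem~\ref{thm:main} contains Theorem~1 of~\cite{YLZ}, including its dependence on $\sigma$. The explicit form of the second term of~(\ref{eqn:ylz}) in that paper is a multiple of $d\log(2/\delta)/(n\sigma)$, and $d+\log(2/\delta)\leq3d\log(2/\delta)$. The first term of~(\ref{eqn:ylz}) is not needed. We have not optimized $C$.

\medskip
The second theorem of~\cite{YLZ} concerns a penalty that is added to the empirical objective only. It also follows without the logarithm, and the penalty need not be convex.

\begin{thm}\label{thm:pen}
Let Assumption~\ref{ass:1}(i),(ii) hold, let $F(\w)=\E[f(\w,\z)]$, and suppose that $|h(\w)-h(\u)|\leq B$ for all $\w,\u\in\W$. With probability at least $1-\delta$, every minimizer $\wt$ of $\E_n[f(\w,\z)]+h(\w)/n$ over $\W$ satisfies
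\[
F(\wt)-\min_{\w\in\W}F(\w)\leq\frac{12B}{n}+C\,\frac{d+\log(2/\delta)}{n\sigma}.
\]
\end{thm}

The proofs rest on one lemma for the tangent and one for the remainder. Let $\xi=\E[\g(\z)]-\E_n[\g(\z)]$, and let $\K=\{\v\in\R^d:\|\v\|_2\leq2r\}$.

\begin{lem}\label{lem:linear}
Fix $0<\lambda\leq1/(2Gr)$. With probability at least $1-\delta$, every $\v\in\K$ satisfies
\[
\xi^{\top}\v\leq2\lambda Q(\v)+\frac{2(d+\log(1/\delta))}{\lambda n}.
\]
\end{lem}
\begin{proof}
Let $q=n\lambda^2Q$, which is even and convex. For $|x|\leq1$ we have $e^{-x}\leq1-x+x^2$. For $\u\in\K$, taking $x=\lambda\g(\z)^{\top}\u$ gives $\E[e^{-x}]\leq e^{-\E[x]+\lambda^2Q(\u)}$. By independence, $\E_S[e^{\lambda n\xi^{\top}\u}]\leq e^{q(\u)}$. So by Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
\[
\int_{\K}e^{\lambda n\xi^{\top}\u-2q(\u)}\,\mathrm{d}\u\leq\frac{J}{\delta},\qquad\text{where }J=\int_{\K}e^{-q(\u)}\,\mathrm{d}\u .
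\]
On this event, take any $\v\in\K$ and restrict the integral to the half-size copy $(\v+\K)/2\subseteq\K$. Since $2q((\v+\u)/2)\leq q(\v)+q(\u)$, we get
\[
\frac{J}{\delta}\ \geq\ 2^{-d}e^{\lambda n\xi^{\top}\v/2-q(\v)}\int_{\K}e^{\lambda n\xi^{\top}\u/2-q(\u)}\,\mathrm{d}\u\ \geq\ 2^{-d}e^{\lambda n\xi^{\top}\v/2-q(\v)}J.
\]
The last step pairs $\u$ with $-\u$ and uses $\cosh\geq1$. Cancel $J$ and take logarithms.
\end{proof}

\begin{lem}\label{lem:remainder}
With probability at least $1-\delta$, every $\w\in\W$ satisfies
\[
\E[b(\w,\z)]\leq6\,\E_n[b(\w,\z)]+\frac{6M(d+\log(1/\delta))}{n}.
\]
\end{lem}
\begin{proof}
For $\u\in\W$ and $t\in(0,1)$, let $p(\u,t)=\Prob\{b(\u,\z)>2Mt\}$ and $p_n(\u,t)=\Prob_n\{b(\u,\z)>2Mt\}$. The count $np_n$ is binomial, so $\E_S[e^{-np_n}]=(1-(1-e^{-1})p)^n\leq e^{-np/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
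\[
\int_0^1\!\!\int_{\W}e^{np(\u,t)/2-np_n(\u,t)}\,\mathrm{d}\u\,\mathrm{d}t\leq\frac{\vol(\W)}{\delta}.
\]
On this event, take any $\w\in\W$ and restrict the inner integral to the copy $(1-t)\w+t\W\subseteq\W$, whose volume is $t^d\vol(\W)$. Each $\u$ in this copy is within distance $2rt$ of $\w$, so $|b(\u,\z)-b(\w,\z)|\leq Mt$ for all $\z$. Thus $p(\u,t)\geq\Prob\{b(\w,\z)>3Mt\}$ and $p_n(\u,t)\leq\Prob_n\{b(\w,\z)>Mt\}$, and we get
\[
\int_0^1\exp\Big(d\log t+\frac n2\,\Prob\{b(\w,\z)>3Mt\}-n\,\Prob_n\{b(\w,\z)>Mt\}\Big)\,\mathrm{d}t\leq\frac1\delta.
\]
By Jensen's inequality, the integral of the exponent is at most $\log(1/\delta)$. We have $\int_0^1\log t\,\mathrm{d}t=-1$, and $\int_0^1\mathbf{1}\{b>ct\}\,\mathrm{d}t=b/c$ for $c\geq M$, because $0\leq b\leq M$. Therefore
\[
-d+\frac{n\,\E[b(\w,\z)]}{6M}-\frac{n\,\E_n[b(\w,\z)]}{M}\leq\log\frac1\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
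Apply Lemma~\ref{lem:linear} with $\lambda=\sigma/48$ and Lemma~\ref{lem:remainder}, each with $\delta/2$ in place of $\delta$. Both conclusions hold with probability at least $1-\delta$. Take any $\w\in\W$, and put $\v=\w-\w_*\in\K$ and $\gamma=(d+\log(2/\delta))/n$. By the definitions of $b$, $s$ and $\xi$,
\begin{align*}
\Delta&\triangleq P(\w)-P(\w_*)=\E[b(\w,\z)]+s(\w),\\
\Delta_n&\triangleq P_n(\w)-P_n(\w_*)=\E_n[b(\w,\z)]+s(\w)-\xi^{\top}\v.
\end{align*}
Using first Lemma~\ref{lem:remainder} together with $s(\w)\geq0$, and then Lemma~\ref{lem:linear}, we obtain
\[
\Delta\ \leq\ 6\Delta_n+6\,\xi^{\top}\v+6M\gamma\ \leq\ 6\Delta_n+\frac{\sigma}{4}Q(\v)+\Big(\frac{576}{\sigma}+6M\Big)\gamma.
\]
Lemmas~\ref{lem:curv} and~\ref{lem:opt} give $\frac{\sigma}{4}Q(\v)\leq\frac12\E[b(\w,\z)]\leq\frac12\Delta$, and~(\ref{eqn:sigma}) gives $6M\leq3/(2\sigma)$. Hence $\Delta\leq12\Delta_n+1155\gamma/\sigma$, which is~(\ref{eqn:main}). At $\w=\wh$ we have $\Delta_n\leq0$, which gives~(\ref{eqn:erm}).\qed

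\subsection{Proof of Theorem~\ref{thm:pen}}
Take $R=0$, so that $P=F$. By the choice of $\wt$, we have $P_n(\wt)-P_n(\w_*)\leq(h(\w_*)-h(\wt))/n\leq B/n$. Substitute this into~(\ref{eqn:main}).\qed

\section{Conclusion}
The fast rate for exp-concave empirical minimization with a convex regularizer follows from two scalar exponential moments and the scaling of volume. The regularizer enters only through the sign of $s(\w)$. No $\log n$ appears because the cost $d\log(1/t)$ of shrinking is averaged over $t\in(0,1)$, whereas a single net pays it at $t\approx1/n$. Our bound is proportional to $\max\{1/\beta,Gr\}$. The bound of~\cite{Mehta} has the range of the loss in place of $Gr$, and contains $Gr$ only inside its logarithm. We have not tried to combine the two advantages.

\appendix
\section{Non-differentiable Losses}
This appendix is not needed for the theorems of~\cite{YLZ}. It shows that~(\ref{eqn:erm}) holds without differentiability when $R$ is lower semicontinuous. With $R=0$, this gives the rate conjectured in~\cite{Mehta} for all Lipschitz exp-concave losses on a compact convex set.

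As in Remark~1, assume that $\W$ has non-empty interior. Let $\u$ be a random vector with a smooth density that is compactly supported in the interior of $\W$. For $\varepsilon\in(0,1)$, put
\[
f^{\varepsilon}(\w,\z)=\E_{\u}\big[f((1-\varepsilon)\w+\varepsilon\u,\z)\big].
\]
This is a convolution with a smooth density, so it is differentiable in $\w$. It is also $G$-Lipschitz, and $|f^{\varepsilon}-f|\leq2Gr\varepsilon$.

To see that $f^{\varepsilon}$ is $\beta$-exp-concave, fix $\z$ and let $\phi_{\u}(\w)=e^{-\beta f((1-\varepsilon)\w+\varepsilon\u,\z)}$, which is positive and concave in $\w$. By the inequality of arithmetic and geometric means,
\[
e^{-\beta f^{\varepsilon}(\w,\z)}=\exp\big(\E_{\u}[\log\phi_{\u}(\w)]\big)=\min_{c}\ \E_{\u}[c(\u)\phi_{\u}(\w)].
\]
Here $c$ ranges over positive continuous functions on $\W$ with $\E_{\u}[\log c(\u)]=0$, and the minimum is attained when $c(\u)$ is proportional to $1/\phi_{\u}(\w)$. A minimum of concave functions is concave.

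Define $P^{\varepsilon}$ and $P_n^{\varepsilon}$ by replacing $f$ with $f^{\varepsilon}$. By compactness and lower semicontinuity, $P^{\varepsilon}$ has a minimizer $\w_{\varepsilon}$. The bound on $|f^{\varepsilon}-f|$ gives
\[
P(\wh)-P(\w_*)\leq P^{\varepsilon}(\wh)-P^{\varepsilon}(\w_{\varepsilon})+4Gr\varepsilon,
\qquad
P_n^{\varepsilon}(\wh)-P_n^{\varepsilon}(\w_{\varepsilon})\leq4Gr\varepsilon.
\]
Now apply~(\ref{eqn:main}) to $f^{\varepsilon}$ at $\w=\wh$. With probability at least $1-\delta$, the bound~(\ref{eqn:erm}) holds with the extra term $52Gr\varepsilon$. As $\varepsilon\downarrow0$, the events on which this weaker bound holds decrease to the event~(\ref{eqn:erm}), which therefore also has probability at least $1-\delta$.\qed

\end{document}
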